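# On Frequency Caps and Recommending without Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every recommendation that I ignore makes me less likely to follow your next one, how should you auction off your recommendations? And how much do you lose by not knowing tomorrow's offers? We study these questions in the trust model of Dütting, Henzinger and Weber, where a failure lowers trust by a fixed factor, a success resets it, and rest lets it recover. We allow offers to differ in reward and in relevance.

In the first part we assume that an unpaid "honest" recommendation, at least as relevant as any offer, is always available. We prove that the optimal profit then equals, up to an absolute constant factor, the optimum under an explicit frequency cap. If rounds are independent with known distributions and each seller takes part in one round, this gives a truthful online auction with a constant fraction of the welfare of a recommender who knows all offers in advance. For independent regular values there is a corresponding guarantee for revenue. The constants depend neither on the trust parameters nor on the number of rounds.

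In the second part we remove the honest recommendation. For independent, identically distributed rounds with $m$ relevance values, we prove that knowing the offers in advance is worth a factor of $\Theta(m)$ in the worst case.

**Keywords:** recommendations, banner blindness, frequency capping, prophet inequalities, truthful auctions

## 1 Introduction

Suppose you can show a user one ad per visit. Each ad she ignores makes her less attentive, and each ad she clicks wins her attention back. Today a seller offers you a lot of money for an ad she will probably ignore. Whether to accept seems to depend on the whole future: on the offers you would spoil, and on the chances you will get to repair the damage.

Dütting, Henzinger and Weber [9] introduced a model for this situation. For identical products they showed that total profit is bounded unless trust also recovers at rest. They closed by asking for optimal sponsored search auctions under such decaying click-through rates. We answer this question up to a constant factor, for independent rounds and a recommender who can always make an honest recommendation. The benchmark knows every future offer, though not the user's responses.

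Two features of the model stand in the way of standard arguments. First, dropping a recommendation can hurt, because it might have restored trust. Second, the number of ads that a user tolerates can be exponential in her click probability. An argument that loses a constant factor in this probability can therefore lose an unbounded factor in profit.

### 1.1 Related Work

Apart from [9], the closest work is by Cai, Feng, Liaw, Mehta and Velegkas [5]. For general Markovian user response and discounted revenue, they characterize the best round-by-round auction through the value function of a Markov decision process. They also approximate it by second-price auctions with personalized reserves. Their dynamics are more general than ours, but their benchmark has no foresight. Our benchmark does, and our reserve prices depend neither on the user's state nor on a value function.

Hohnhold et al. [11] measured ad blindness at scale, and Abrams and Schwarz [1] proposed charging ads for their hidden cost to users. Buchbinder et al. [4] study online allocation when frequency caps are part of the input. We derive both the cap and the charge from the trust dynamics. Recharging bandits [13] and recent work on ad scheduling [6] model fatigue and recovery, but not a reset caused by a click.

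Comparisons with a clairvoyant benchmark are known as prophet inequalities [15]. They exist for reusable and replenished goods [7, 12], where declining a request never reduces later supply. In general Markov decision processes the value of lookahead grows with the numbers of states and rounds [16].

We borrow several standard ideas: relaxing a constraint to hold in expectation and rounding online [2, 10], pricing a knapsack per unit of size [8], running the benchmark on an independent sample [14], and virtual values [17].

### 1.2 Our Contributions and Outline

In Section 2 we define a cap $K$ and a window length $W$ from the trust parameters. The *size* of an ad is its probability of being ignored at full trust. No strategy can show ads of expected trust-weighted size more than $2K$ per window (Section 2.1). Conversely, honest recommendations let us serve any selection of size $K$ per window online, so that *each* selected ad keeps a constant fraction of its full-trust click probability (Section 2.2).

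This reduces recommending under decaying trust to a knapsack problem with no dynamics. For independent rounds we obtain truthful auctions within a factor of $4000$ of the clairvoyant optimum (Section 2.3). The constants are not optimized.

In Section 3 there is no honest recommendation. For i.i.d. rounds with $m$ relevance values, foresight is worth a factor of at most $46m$ (Section 3.1), and on some instances at least $m/2200$ (Section 3.2). The assumption of Section 2 therefore cannot simply be dropped.

## 2 Recommending with an Honest Option

There are $T$ rounds and known parameters $0<p_0<1$, $0<l<1$ and $g\ge1$. The *trust* in round $t$ is $P_t$, with $P_1=p_0$. In each round the recommender receives a finite *menu* of *offers* $(r,q)$, with reward $r\ge0$ and relevance $q\in[0,1]$. She has two options.

- She *rests*. Then $P_{t+1}=\min(p_0,gP_t)$.
- She *recommends* one offer. With probability $qP_t$ it succeeds, she earns $r$, and $P_{t+1}=p_0$. Otherwise it fails and $P_{t+1}=lP_t$.

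The model of [9] with reset is the case where every menu consists of the same offer $(r,1)$. In this section the *honest* recommendation $(0,1)$ is always available. In the model of [9] this holds automatically, since the current product can be recommended for free.

Menus may be random, but they do not depend on the recommender's actions. The largest reward in a menu has finite expectation. We write $\mathrm{OFF}$ for the optimal expected profit of a recommender who sees all menus in advance, and $\mathrm{ON}$ for that of one who knows their distribution and sees them as they arrive. Both learn the outcome of a recommendation only after making it.

Throughout, let $\varepsilon=1-l$, $a=\ln(1/l)$, $b=\ln g$, and

$$\eta(p)=\prod_{j\ge0}(1-pl^j),\qquad \eta_j=\eta(p_0l^j).$$

Thus $\eta(p)>0$ is the probability that uninterrupted honest recommendations, started at trust $p$, never succeed. The quantity $\eta_0$ is the one used in [9] to bound the profit without recovery.

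**Definition 1.** An offer has *worth* $v=p_0qr$ and *size* $s=1-p_0q$. Let

$$K=\frac{1-\eta_0}{p_0\,\eta_1},\qquad W=\left\lceil\frac{\max(1,a)}{b}\right\rceil .$$

Divide the rounds into consecutive *windows* of length $W$, the last possibly shorter. If $g=1$, there is a single window. For fixed menus, $\mathrm{CAP}$ is the largest worth of a fractional selection of offers with total weight at most $1$ per round and total size at most $K$ per window.

A *pause* is a run of consecutive rests. Its *strength* is $b$ times its length.

**Lemma 1.**

1. $\eta(p)=(1-p)\eta(lp)$, and $p_0\le1-\eta_0\le p_0/\max(p_0,\varepsilon)$.
2. For $0<p\le p_0$ we have $0\le-\eta'(p)\le1/\varepsilon$ and $-p\eta'(p)\le1-\eta_0$.
3. $\min(1,a)\le2\varepsilon$.
4. A pause of strength $y\le a$ directly after a failure raises trust by at most $\varepsilon p_0y/a$.

*Proof.* Consider independent events with probabilities $pl^j$, $j\ge0$. The probability that at least one occurs is $1-\eta(p)$, and it lies between $p$ and $\min(1,p/\varepsilon)$. This gives the bounds in Part 1, and the identity is immediate.

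Next, $-\eta'(p)=\sum_jl^j\prod_{i\ne j}(1-pl^i)\le1/\varepsilon$. Moreover, $-p\eta'(p)$ is the probability that exactly one event occurs, so it is at most $1-\eta(p)\le1-\eta_0$. Part 3 follows from $\varepsilon=1-e^{-a}$ by concavity.

In Part 4 the pause starts at trust at most $lp_0$. By convexity the increase is at most $lp_0(e^y-1)\le lp_0(e^a-1)y/a=\varepsilon p_0y/a$. ∎

### 2.1 No Strategy Beats the Cap

Let $S_t$ be the size of the offer recommended in round $t$, with $S_t=0$ for a rest.

**Theorem 1.** *For every strategy, even one that knows all menus, and every window $I$,*

$$\mathbb E\sum_{t\in I}\frac{P_t}{p_0}\,S_t\le2K .$$

*Proof.* We use $\eta(P_t)\in[\eta_0,1]$ as a potential. Recommending an offer with relevance $q$ and size $s$ at trust $p$ raises it in expectation by

$$qp\,\eta_0+(1-qp)\eta(lp)-\eta(p)=p\big(q\eta_0+(1-q)\eta(lp)\big)\ge p\,\eta_1s .$$

Here we used $\eta_0=(1-p_0)\eta_1$ and $\eta(lp)\ge\eta_1$.

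Consider the maximal pauses in $I$ after its first recommendation. Their total strength is at most $\max(1,a)$. We claim that together they lower the potential by at most $1-\eta_0$.

If $a\le1$, a pause of strength $y$ raises $\ln P_t$ by at most $y$. By Lemma 1(2) it lowers the potential by at most $(1-\eta_0)y$.

If $a>1$, every pause has strength $y\le a$. A pause after a success changes nothing. A pause after a failure lowers the potential by at most $p_0y/a\le(1-\eta_0)y/a$, by Parts 4, 2 and 1 of Lemma 1. This proves the claim.

On every run, the changes in the rounds of $I$ with a recommendation therefore sum to at most $2(1-\eta_0)$. Taking expectations gives $\eta_1\,\mathbb E\sum_{t\in I}P_tS_t\le2(1-\eta_0)$. ∎

### 2.2 Serving the Cap Online

Suppose that in each round at most one offer is *proposed* to the recommender. Let $s_t$ be its size, with $s_t=0$ if there is none. Set

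$$\theta=\frac1{648},\qquad\gamma=\min\big(1,\,2\max(p_0,\varepsilon)\big),$$

and let $L\ge0$ be the smallest integer with $p_0l^{L+1}\le\varepsilon$.

The strategy *Serve-and-Repair* draws independent bits $A_t$ and $B_t$ for every round, with means $\theta$ and $\gamma$. It has two modes and starts open.

- *Open.* If an offer is proposed and $A_t=1$, recommend it. Otherwise rest. If a recommendation fails and $B_t=1$, close.
- *Closed.* Recommend honestly if $P_t\ge p_0l^L$, and rest otherwise. Reopen as soon as trust is back at $p_0$.

**Theorem 2.** *Suppose that the proposals are independent across rounds, that they are independent of the strategy's bits and of the user's randomness, and that $\sum_{t\in I}\mathbb E s_t\le K$ for every window $I$. Then for every $t$, conditional on $(r,q)$ being proposed in round $t$, Serve-and-Repair recommends it successfully with probability at least $p_0q/2000$.*

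The main step is to show that the strategy is rarely closed. We call a maximal run of closed rounds a *repair* and compare it with the following experiment, which has an integer parameter $j\ge1$.

If $L\ge1$, perform independent trials with indices $i=j,j+1,\dots$, where trial $i$ succeeds with probability $h_i=p_0l^{\min(i,L)}$. By the choice of $L$ we have $h_i>\varepsilon$. Let $\Lambda$ be the index of the first success, and let $N=\Lambda-j+1$ be the number of trials. If $L=0$, put $\Lambda=j$ and $N=0$. In both cases let

$$\rho=\big\lceil(\Lambda-L)^+a/b\big\rceil,\qquad R(j)=N+\rho .$$

For $g=1$ this means $\rho=0$ if $\Lambda\le L$, and $\rho=\infty$ otherwise.

**Lemma 2.** *The length of a repair that starts at trust at least $p_0l^j$ is stochastically at most $R(j)$. Moreover, $R(j)$ is stochastically nondecreasing in $j$.*

*Proof.* If $L=0$, a repair makes no recommendations. If $L\ge1$, its $n$-th recommendation is made at trust at least $\max(p_0l^{j+n-1},p_0l^L)=h_{j+n-1}$. Decide this recommendation and the $n$-th trial by the same uniform random variable. Then the repair makes at most $N$ recommendations.

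In both cases, just before the $k$-th rest of the repair, trust is at least $p_0l^{\Lambda}g^{k-1}$ and less than $p_0l^L$. Hence $(k-1)b<(\Lambda-L)a$, which gives $k\le\rho$.

Since $h_i$ is nonincreasing, the same coupling makes $N$ and $\Lambda$ nondecreasing in $j$. ∎

From now on the experiment starts at an independent random index $J$ with $\Pr(J=j)=\gamma(1-\gamma)^{j-1}$, and $R=R(J)$.

**Lemma 3.** *We have $\Pr(\Lambda>L)\le8\eta_1$, $\;\mathbb E(\Lambda-L)^+\le16\eta_1/\varepsilon$, and $\gamma\,\mathbb EN\le12$.*

*Proof.* We first show $\mathbb E\eta_J\le2\eta_1$. This is clear if $\gamma=1$. Otherwise $\gamma\ge2p_0$, and $\eta_{j+1}\le\eta_j/(1-p_0)$ gives

$$\mathbb E\eta_J\le\eta_1\gamma\sum_{j\ge0}\Big(\frac{1-\gamma}{1-p_0}\Big)^j=\eta_1\frac{\gamma(1-p_0)}{\gamma-p_0}\le2\eta_1 .$$

For $1\le i\le L+1$ we have $\Pr(\Lambda\ge i\mid J)=\min(1,\eta_J/\eta_i)$. Therefore

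$$\Pr(\Lambda\ge i)\le2\eta_1/\eta_i.\tag{1}$$

Now $p_0l^{L+1}\le\min(\varepsilon,l)\le1/2$ and $\sum_{j>L}p_0l^j\le1$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we get $\eta_{L+1}\ge1/4$. With (1), this proves the first claim.

For the second claim, $(\Lambda-L)^+$ is at most $(J-L)^+$ plus the number of trials with index above $L$. The expectations of these two terms are at most $\Pr(J>L)/\gamma$ and $\Pr(\Lambda>L)/\varepsilon$. As $J\le\Lambda$ and $\gamma\ge\varepsilon$, each is at most $8\eta_1/\varepsilon$.

For the third claim we may assume $L\ge1$. Then $p_0>\varepsilon$, so $\gamma\le2p_0$. The expected number of trials with $h_i\ge p_0/2$ is at most $2/p_0$. If some index has $h_i<p_0/2$, let $i\le L$ be the first, and put $\kappa=p_0/\varepsilon$. Then

$$\frac{\eta_1}{\eta_i}\le\exp\Big(-\frac{p_0l-p_0l^i}{\varepsilon}\Big)\le e^{1-\kappa/2}.$$

By (1), the expected number of trials with index at least $i$ is at most $2e^{1-\kappa/2}/\varepsilon=2\kappa e^{1-\kappa/2}/p_0\le4/p_0$. Hence $\mathbb EN\le6/p_0$. ∎

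*Proof of Theorem 2.* First condition on all proposals. Call round $u$ *marked* if it has a proposal and $A_u=1$. Let $Z_t$ count the marked rounds before $t$ that follow the last marked round before $t$ with $B_u=1$. If there is no such round, count all marked rounds before $t$. Then $\Pr(Z_t\ge j)\le(1-\gamma)^j$, so $Z_t+1$ is stochastically at most $J$.

Suppose the strategy is open in round $t$. Since trust was last at $p_0$, the strategy has been open, and every marked round has been a failure with $B_u=0$. Thus

$$P_t\ge p_0l^{Z_t}\quad\text{whenever the strategy is open in round }t.\tag{2}$$

A proposal recommended in round $u$ fails with probability at most $2s_u$. Indeed, if $\gamma=1$, then $Z_u=0$ and the probability is $s_u$. If $\gamma<1$, then $p_0<1/2$ and $2s_u>1$.

Given the past, the strategy therefore closes after round $u$ with probability at most $2\theta\gamma s_u$. By (2), the repair then starts at trust at least $p_0l^{Z_u+1}$. We apply Lemma 2 and a union bound, and then average over the proposals. With $\bar s_u=\mathbb Es_u$, this gives

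$$\Pr(\text{closed in round }t)\le2\theta\gamma\sum_{u<t}\bar s_u\Pr(R\ge t-u)=2\theta\gamma\;\mathbb E\sum_{t-R\le u<t}\bar s_u .\tag{3}$$

Split the $R$ rounds before $t$ into $N$ consecutive rounds and $\rho$ consecutive rounds. The first group contributes at most $N$ to the last sum. The second group is empty unless $\Lambda>L$. In that case the number of windows it meets is at most

$$2+\frac{\rho-1}{W}\le2+(\Lambda-L)\min(1,a)\le2+2\varepsilon(\Lambda-L).$$

For $g=1$ the final bound holds because there is only one window. Each window contributes at most $K$. By Lemma 3, the expectation in (3) is therefore at most $\mathbb EN+48K\eta_1$.

Lemma 1(1) gives $\gamma K\eta_1=\gamma(1-\eta_0)/p_0\le2$. Hence

$$\Pr(\text{closed in round }t)\le2\theta(12+96)=\tfrac13 .$$

Since $\gamma=1$ or $\gamma\ge2\varepsilon$, we also have

$$\mathbb E\,l^{Z_t}\ge\mathbb E\,l^{J-1}=\frac{\gamma}{\gamma+(1-\gamma)\varepsilon}\ge\frac23 .$$

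Together with (2), these bounds give $\mathbb E[P_t\mathbf 1\{\text{open in round }t\}]\ge p_0/3$. The trust and the mode in round $t$ are independent of $A_t$ and of that round's proposal. The proposal thus succeeds with probability at least $\theta qp_0/3\ge p_0q/2000$. ∎

The two bounds combine to characterize the optimal profit.

**Theorem 3.** *With honest recommendations, for all parameters and all fixed menus,*

$$\mathrm{CAP}/2000\le\mathrm{OFF}\le2\,\mathrm{CAP}.$$

*Proof.* Given a strategy, assign to offer $o$ in round $t$ the weight $\frac12\mathbb E[(P_t/p_0)\mathbf 1\{o\text{ is recommended in round }t\}]$. This selection is feasible by Theorem 1, and its worth is half the strategy's profit.

Conversely, propose offers independently across rounds, using the optimal fractional weights as probabilities, and apply Theorem 2. ∎

For the identical products of [9], the optimal profit is therefore $\Theta\big(r\sum_I\min(p_0|I|,\,1/\eta_0-1)\big)$, uniformly in all parameters.

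If $p_0l\le1-l$, then $L=0$ and Serve-and-Repair never recommends honestly. In this range the results of this section hold without the honest option.

### 2.3 Truthful Auctions

Now each offer belongs to a seller who takes part in one round. Its relevance $q$ is public, and $r$ is the seller's private value per success. Then $\mathrm{OFF}$ is the optimal welfare when all values are known in advance.

For each window $I$ we fix a price $\pi_I\ge0$ per unit of size. An offer in that window has the *score*

$$v-\pi_Is=p_0q\,(r+\pi_I)-\pi_I .$$

In each round the auction proposes an offer of highest score to Serve-and-Repair. Proposing nothing counts as an offer with $v=s=0$. On a success, the seller pays her threshold bid, the lowest bid at which her offer would still have been proposed.

**Theorem 4.** *Suppose that honest recommendations are available and that the menus are independent across rounds, with known and possibly different distributions.*

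1. *For suitable prices and tie-breaking, the auction is truthful, individually rational, and has expected welfare at least $\mathrm{OFF}/4000$. In particular, $\mathrm{OFF}\le4000\,\mathrm{ON}$.*
2. *Suppose also that, given the public information, the values are independent with known regular distributions. Run on virtual values, the auction earns at least $1/4000$ of the expected revenue of any Bayesian incentive compatible, interim individually rational mechanism. This includes mechanisms that collect all bids before the first round.*

*Proof.* Let $\sigma_t(\pi)\ge0$ be the highest score in round $t$ at price $\pi$. Choose $\pi_I\ge0$ to minimize the convex function

$$\Phi_I(\pi)=\pi K+\sum_{t\in I}\mathbb E\,\sigma_t(\pi).$$

Its right derivative is $K$ minus the expected total size proposed when ties favor the smallest size. Its left derivative is the same expression with ties favoring the largest size. We mix these two rules by an independent coin in each round, and break remaining ties in a fixed order. By optimality of $\pi_I$, the bias can be chosen so that the expected total size is at most $K$, with equality if $\pi_I>0$.

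The expected worth proposed in $I$ is then exactly $\Phi_I(\pi_I)$. The proposals are independent across rounds, so Theorem 2 gives welfare at least $\sum_I\Phi_I(\pi_I)/2000$.

On the other hand, every offer in round $t\in I$ satisfies $v\le\sigma_t(\pi_I)+\pi_Is$. Recommending it earns $(P_t/p_0)v$ in expectation. Theorem 1 gives

$$\mathrm{OFF}\le\sum_I\Big(\sum_{t\in I}\mathbb E\,\sigma_t(\pi_I)+2\pi_IK\Big)\le2\sum_I\Phi_I(\pi_I).$$

A seller's bid affects her chance of a success only through whether her offer is proposed, and it does so monotonically. Threshold payments therefore make the auction truthful and individually rational. This proves Part 1.

For Part 2, let $\psi(r)=r-(1-F(r))/F'(r)$ be the virtual value of a seller with distribution $F$. Regularity means that $\psi$ is nondecreasing. By Myerson's theorem [17], the expected revenue of any mechanism in the benchmark class is at most the expected sum of $\psi$ over successful recommendations. Equality holds for a monotone rule with threshold payments, where bids range over the support of $F$. Apply the argument above with $\psi(r)$ in place of $r$. Offers with negative virtual value are never proposed, and the upper bound remains valid for them. ∎

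So the auction adds the same bonus $\pi_I$ to every bid, ranks by relevance times the increased bid, and applies one reserve. This makes precise the suggestion in [9] that decaying trust should shift weight from bids to click-through rates.

Because Theorem 2 does not care how proposals are chosen, other knapsack algorithms carry over as well.

**Corollary 1.** *Suppose that honest recommendations are available and that $T$ arbitrary unknown offers arrive in uniformly random order, one per round. Then an online strategy earns an absolute constant fraction of $\mathrm{OFF}$.*

*Proof.* The algorithm of Babaioff et al. [3] packs randomly ordered items online and obtains in expectation at least $1/(10e)$ of the integral knapsack optimum. Use it to make the proposals in each window. All sizes are at most $1\le K$, so the integral optimum is at least half the fractional one. Conditional on the order and on this algorithm's coins, the proposals are deterministic, and Theorem 2 applies. Theorem 3 completes the proof. ∎

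## 3 Recommending without an Honest Option

From now on only offers on the menu can be recommended. A recommender with foresight then also knows when she will be able to repair trust. We assume that the menus are independent and identically distributed, and that all relevances lie in a set $\{q_1,\dots,q_m\}$.

### 3.1 Upper Bound

**Theorem 5.** *For all parameters and all i.i.d. menus with at most $m$ relevance values, $\mathrm{OFF}\le46m\cdot\mathrm{ON}$.*

We will use the fact that a recommender with trust $p$ can *imitate* a simulated one with trust $p'\le p$. She rests when the simulation rests. When it recommends, she recommends an offer of the same relevance. If this succeeds, she reports a success to the simulation with probability $p'/p$. In all other cases she reports a failure.

The simulation then has the correct law, and each simulated success is a real one. Real trust stays at least as high as simulated trust, even if she inserts additional rests.

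**Lemma 4.** *An online strategy that runs on an infinite i.i.d. sequence of menus until a stopping time $\tau$ earns at most $(1+\mathbb E\tau/T)\,\mathrm{ON}$ in expectation.*

*Proof.* Cut time into blocks of length $T$. Given the past, the behavior in a block can be imitated from full trust, so the block earns at most $\mathrm{ON}$ in expectation. At most $1+\tau/T$ blocks are started. ∎

*Proof of Theorem 5.* Let $\beta_i$ be the probability that a menu contains relevance $q_i$, and let $r_i$ be the best reward at that relevance. For $0<x\le\beta_i$, an *$(i,x)$-offer* is this best offer in a round where $r_i$ clears a threshold. The threshold is chosen, with random tie-breaking, so that this happens with probability exactly $x$.

Let $G_i(x)=\mathbb E[r_i\mathbf 1\{\text{there is an }(i,x)\text{-offer}\}]$ and $G_i(0)=0$. The function $G_i$ is concave. We have $\mathbb E[r_iz]\le G_i(\mathbb Ez)$ for every random $z\in[0,1]$ that vanishes when $q_i$ is absent. Waiting for an $(i,x)$-offer takes $1/x$ rounds in expectation, and its expected reward is $G_i(x)/x$.

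Fix an optimal strategy with foresight. Call a recommendation *high* if $P_t\ge p_0/2$, and *low* otherwise. Let $x_iT$ be the expected number of high recommendations of relevance $q_i$. Let $z_iT$ be the expected sum of $P_t/p_0$ over the low ones. By concavity, $\mathrm{OFF}\le\mathrm{HI}+\mathrm{LO}$, where

$$\mathrm{HI}=Tp_0\sum_iq_iG_i(x_i),\qquad\mathrm{LO}=Tp_0\sum_iq_iG_i(z_i).$$

An online recommender can simulate this strategy on $T$ privately sampled menus. We call the simulation the *ghost*.

*High recommendations.* Imitate the ghost. For a high recommendation of relevance $q_i$, wait for an $(i,x_i)$-offer. For a low one, wait for an $(i,\beta_i)$-offer. The ghost uses $q_i$ at most $\beta_iT$ times in expectation, so each of these $2m$ kinds of waiting takes at most $T$ rounds in expectation. Including the ghost's rests, $\mathbb E\tau\le(2m+1)T$. The expected profit is at least $\mathrm{HI}/2$. Lemma 4 gives $\mathrm{HI}\le8m\cdot\mathrm{ON}$.

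*Low recommendations.* Let $z=\sum_iz_i\le1$, and assume $z>0$. A *probe* draws $i$ with probability $z_i/z$, waits for an $(i,z_i)$-offer, and recommends it. It takes at most $m/z$ rounds in expectation. At trust at least $p_0/2$ it earns at least $\mathrm{LO}/(2zT)$ in expectation. We show how to make $zT/6$ such probes.

Cut the ghost's run into *spells* after each success. Call a spell *deep* if trust drops below $p_0/2$ in it, and let $Y$ be the expected number of deep spells. We claim that

$$zT\le Y/\varepsilon+T\min(1,b/a).\tag{4}$$

Within a deep spell, follow the quantity $\min(P_t,p_0/2)$. It starts at $p_0/2$, and each failed low recommendation lowers it by $\varepsilon P_t$. A maximal pause of strength $y$ raises it by at most $\varepsilon p_0y/a$. For $y\le a$ this follows from Lemma 1(4). For $y>a$ the increase is at most $(p_0/2)\min(1,y)\le\varepsilon p_0y/a$, by Lemma 1(3).

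The sum of $P_t/p_0$ over the failed low recommendations of the spell is thus at most $1/(2\varepsilon)$, plus $b/a$ for each rest. A final low success adds at most $1/2$. Summing over spells and using $z\le1$ proves (4).

Now consider two strategies, one for each term of (4).

- **Strategy A.** Let $k=\max(1,\lfloor(\ln2)/a\rfloor)$. In each spell, run the ghost on private coins, using no real rounds, until its trust drops below $p_0/2$. If this happens, make $k$ probes and then imitate the ghost to the end of the spell, using $(i,\beta_i)$-offers.
- **Strategy B** (for $g>1$). Make $\lceil T/\lceil a/b\rceil\rceil$ probes, with $\lceil a/b\rceil$ rests between consecutive probes.

In Strategy A every batch of probes starts at full trust, because the preceding imitation ended in a real success. Each probe is therefore made at trust at least $p_0l^{k-1}\ge p_0/2$. After the batch, trust is at least $p_0l^k\ge\min(p_0/2,lp_0)$. This is at least the ghost's trust, so imitation is possible. Since $(k+1)\varepsilon\ge1-l^{k+1}>1/2$, the expected number of probes is $kY\ge Y/(4\varepsilon)$.

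Strategy B makes at least $(T/2)\min(1,b/a)$ probes, all at full trust. Both strategies spend at most $(m+1)T$ rounds outside probes in expectation.

By (4), one of the two makes at least $zT/6$ probes in expectation. Run it with the probability that makes this number exactly $zT/6$, and otherwise stop at once. Lemma 4 gives

$$\mathrm{LO}/12\le\big(1+(m+1)+m/6\big)\,\mathrm{ON}.$$

Hence $\mathrm{LO}\le38m\cdot\mathrm{ON}$, and $\mathrm{OFF}\le46m\cdot\mathrm{ON}$. ∎

### 3.2 Lower Bound

The linear dependence on $m$ is necessary. In the following instance, more relevant offers are much rarer. After a failure, a recommender with foresight waits for a better offer only if one is about to arrive. Without foresight, such waiting does not pay.

**Theorem 6.** *For every $m\ge2$ there is an instance with i.i.d. menus, $m$ relevance values, $g=1$ and no honest option, such that $\mathrm{OFF}\ge(m/2200)\,\mathrm{ON}$.*

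*Proof.* Let $n=m-1$, $\delta=(n+64)^{-2}$, and $\delta_i=\delta4^{-i}$ for $0\le i\le n$. Set $p_0=1-\delta_n$. An offer of *type* $i$ has relevance $(1-\delta_i)/p_0$. Type $0$ has reward $1$, and all other types have reward $0$. Take $\varepsilon\le\delta_n/n$ sufficiently small.

The *depth* is the number of failures since the last success. At depth $j$, type $i$ fails with probability $f_{i,j}=1-(1-\delta_i)l^j$. This is decreasing in $i$, and

$$\delta_i\le f_{i,j}\le\delta_i+j\varepsilon .$$

In particular, $f_{i,j}\le2\delta_i$ for $j\le n$. Define

$$C_j=\prod_{k\ge j}f_{\min(k,n),k}\in(0,1).$$

Then $C_0\le\delta$, and $C_{j-1}\le2\delta C_j$ for $1\le j\le n$.

Let $M=\lfloor m/(512C_0)\rfloor$, and let $T$ be a sufficiently large multiple of $M$. Every menu contains type $0$. It contains each type $i\ge1$ independently with probability

$$\beta_i=\frac1{2TC_{i-1}} .$$

*Without foresight.* Consider the potential $C_{\text{depth}}-C_0\cdot(\text{number of successes})$. Resting leaves it unchanged. Recommending type $i$ at depth $j$ changes it in expectation by $f_{i,j}C_{j+1}-C_j$. This is nonnegative if $i\le j$, and it is always at least $-C_j$.

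A type above $j$ is present with probability at most $\sum_{i>j}\beta_i\le1/(TC_j)$. So the potential falls by at most $1/T$ per round in expectation. It starts positive and ends at most $1-C_0\cdot(\text{number of successes})$. Hence

$$\mathrm{ON}\le2/C_0 .\tag{5}$$

*With foresight.* For $1\le j<n$ let

$$u_j=\frac{16}{n-j+63},\qquad w_j=\lfloor u_j/\beta_{j+1}\rfloor,$$

and put $w_0=0$. Let $\alpha_j$ be the probability that type $j+1$ occurs in $w_j$ given rounds. For large $T$ we have $u_j/2\le\alpha_j\le u_j$. We extend the menus beyond round $T$ by private samples.

An *attempt* starts at full trust by recommending type $0$, and it ends at its first success. After a failure it continues as follows.

- At depth $1\le j<n$, it inspects the next $w_j$ rounds for type $j+1$. If that type occurs, it waits for the first occurrence and recommends it. Otherwise it recommends the next offer of type $j$.
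- At depth $j\ge n$, it recommends the next offer of type $n$. On reaching depth $j^*=\lceil\varepsilon^{-2}\rceil$, it *gives up*.

The *duration* of an attempt is its number of rounds after the first. Its *cost* is its duration divided by $T$, plus $1$ if it gives up.

We claim that on reaching depth $j\in\{1,\dots,n\}$, and given everything the attempt has inspected, its expected remaining cost is at most

$$\xi_jC_j,\qquad\text{where }\xi_j=\frac{256}{n-j+64}.\tag{6}$$

At this point the attempt has inspected no type above $j$. It has inspected type $j$ at most $w_{j-1}\le1/\beta_j$ rounds ahead. Its expected wait for type $j$ is therefore at most $2/\beta_j$.

We prove (6) by backward induction, starting with $j=n$. We have

$$C_{j^*}\ge1-l^{j^*}/\varepsilon\ge1-e^{-1/\varepsilon}/\varepsilon\ge\tfrac12 .$$

So the attempt gives up with probability $C_n/C_{j^*}\le2C_n$. Up to depth $1/(4\varepsilon)$, each recommendation fails with probability at most $1/2$. The expected number of remaining recommendations is thus at most $2+j^*2^{\,n-\lfloor1/(4\varepsilon)\rfloor}$, which is at most $3$ for small $\varepsilon$. Their expected duration is at most $4/\beta_n=8TC_{n-1}\le16\delta TC_n$. The expected cost is at most $4C_n=\xi_nC_n$.

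Now let $j<n$ and $k=n-j+63$. Waiting for type $j+1$ costs at most $\alpha_jw_j/T\le2u_j^2C_j$ in expectation. Waiting for type $j$ costs at most $2/(T\beta_j)\le8\delta C_j$. Since $f_{j+1,j}\le f_{j,j}/2$, the recommendation fails with probability at most $(1-u_j/4)f_{j,j}$. As $f_{j,j}C_{j+1}=C_j$, the expected remaining cost divided by $C_j$ is at most

$$2u_j^2+8\delta+\Big(1-\frac{u_j}4\Big)\frac{256}{k}=\frac{256}k-\frac{512}{k^2}+8\delta\le\frac{256}{k+1}=\xi_j .$$

This proves (6). A whole attempt therefore has expected cost at most $f_{0,0}\,\xi_1C_1\le256C_0/m$.

Schedule $M$ attempts, spaced $T/M$ rounds apart from round $1$ on. Define all of them on the common menus, with independent user responses. The recommender carries out an attempt unless one that she carried out earlier is still running or has given up. We take a union bound over all earlier scheduled attempts, whether carried out or not. An attempt is blocked with probability at most

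$$\sum_{i\ge1}\Pr(\text{duration}\ge iT/M)+M\Pr(\text{give up})\le M\cdot\mathbb E[\text{cost}]\le\tfrac12 .$$

An attempt that is carried out earns $1$ in its first round with probability $1-\delta$. Since $m/(512C_0)\ge16$, we obtain

$$\mathrm{OFF}\ge\frac{(1-\delta)M}{2}\ge\frac{m}{1100\,C_0}.$$

Comparing with (5) completes the proof. ∎

## 4 Discussion and Future Work

How should you sell recommendations to a user whose trust you can lose? If you can always give her honest advice and rounds are independent, a simple design is optimal up to a constant factor. You cap the expected number of ignored ads per window, charge a fixed price per expected miss, and occasionally interrupt the ads to win her back. Knowing all future offers would improve on this by only a constant factor. Without the honest option, foresight can be worth an arbitrarily large factor, even when every menu contains the same paid offer.

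Several questions remain. What is the best constant in Theorem 4? The instances of Theorem 6 have $p_0$ close to $1$; does a constant bound hold without the honest option when $p_0\le1/2$? Does Theorem 5 extend to rounds that are not identically distributed? Finally, it would be useful to know what replaces the cap when the loss rate depends on the ad, or when the trust parameters have to be learned.
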